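\documentclass{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{frontmatter}
\title{Rectangular crosses of tensor trains and their Chebyshev error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the best cross approximation of a real tensor of order $d$ with its
best tensor-train approximation of rank $r$, both in the Chebyshev norm. The
cross may use $K\ge 2r-1$ rows and columns of every unfolding and arbitrary
kernel matrices. Put $q=\lceil\log_2d\rceil$ and $m=2+r/q$. We prove that the
worst ratio of the two errors, over tensors of all mode sizes, lies between
$(cm/\log_2^3m)^{q/2}$ and $(Cm\log_2m)^{q/2}$ with absolute constants $c$ and
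$C$. Thus the ratio is polynomial in $d$ exactly when $r=O(\log d)$, and no
oversampling that is independent of the mode sizes makes it polynomial in $r$
and $d$ together. The upper bound is an existence result. The lower bound
holds for every reconstruction formula that is multilinear in the sampled
slices.
\end{abstract}
\end{frontmatter}

\section{Introduction}

How accurately can a tensor be rebuilt from a cross of its entries, and how
much is gained by making the cross wider than the rank? For matrices, the gain
is substantial. Mikhalev and Oseledets \cite{MO} and Osinsky and Zamarashkin
\cite{OZ} showed that about $2r$ rows and columns give a Chebyshev error
$O(\sigma_{r+1})$, with no factor depending on $r$. For tensor trains
\cite{O}, the cross formula \cite{OT} is the main tool for approximating a
function of $d$ variables from its values. Its known Chebyshev estimates
\cite{S,Os} lose a factor of order at least $r$ on every level of a binary
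dimension tree, which amounts to $r^{\log_2d}$.

We find the size of the unavoidable loss for all $r$ and $d$. Let $F(r,d,K)$ be
the worst ratio of the error of the best cross approximation of width $K$, with
freely chosen kernels, to the error of the best train of rank $r$. Throughout
the paper,
\begin{equation*}
q=\lceil\log_2d\rceil,\qquad m=2+\frac rq,\qquad \lambda=\log_2m .
\end{equation*}
We show that, for all $r\ge1$, $d\ge2$ and $K\ge2r-1$,
\begin{equation}
\label{eq:main}
\left(\frac{cm}{\lambda^3}\right)^{q/2}\le F(r,d,K)\le(Cm\lambda)^{q/2}.
\end{equation}
So, apart from constants and powers of $\lambda$, the loss per level is
$\sqrt{1+r/q}$. The rank acts as a budget which the $q$ levels have to share,
and widening the cross further does not change this.

We define crosses and the factor $F$ (section \ref{sec:cross}), recall the
coefficient bound for rectangular submatrices (section \ref{sec:dominant}),
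treat tensors of small order (section \ref{sec:small}), construct kernels whose
norms share the rank between thresholds (section \ref{sec:split}), derive the
general upper bound (section \ref{sec:upper}) and prove the lower bound
(section \ref{sec:lower}). Then we collect the consequences (section
\ref{sec:factor}) and compare them with earlier estimates (section
\ref{sec:related}).

\section{Crosses of tensor trains}
\label{sec:cross}

Let $A=[A(i_1,\dots,i_d)]$ be a real tensor, $d\ge2$, and let $\|A\|_C$ be the
largest modulus of its entries. A tensor $Z$ is a \emph{train of rank at most
$r$} if
\begin{equation}
\label{eq:tt}
Z(i_1,\dots,i_d)=Z_1(i_1)\cdots Z_d(i_d),\qquad
Z_k(i_k)\in\mathbb R^{r_{k-1}\times r_k},
\end{equation}
with $r_0=r_d=1$ and $r_k\le r$. One can always take $r_k$ equal to the rank of
the $k$-th unfolding \cite{O}. This is the matrix whose rows are indexed by the
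prefixes $(i_1,\dots,i_k)$ and whose columns are indexed by the suffixes
$(i_{k+1},\dots,i_d)$. In particular, such trains form a closed set, and we
denote by $\eps_r(A)$ the minimum of $\|A-Z\|_C$ over it.

\begin{definition}[Cross of width $K$]
A \emph{cross of width $K$} consists of nonempty sets $I_k$ of rows and $J_k$
of columns of the $k$-th unfolding, $1\le k<d$, each with at most $K$ elements.
The sets $I_0$ and $J_d$ contain only the empty multi-index. The \emph{slices}
of $A$ are the matrices $A_k(i_k)=A(I_{k-1},i_k,J_k)$.
\end{definition}

\begin{definition}[CGR and multilinear approximants]
A \emph{CGR-approximant} is a tensor
\begin{equation}
\label{eq:cgr}
\widetilde A(i_1,\dots,i_d)=A_1(i_1)G_1A_2(i_2)G_2\cdots G_{d-1}A_d(i_d)
\end{equation}
with arbitrary real \emph{kernels} $G_k$. A \emph{multilinear approximant} is
a tensor $\Phi(A_1(i_1),\dots,A_d(i_d))$ with an arbitrary real $d$-linear form
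$\Phi$. The cross, the kernels and $\Phi$ may depend on the whole of $A$.
\end{definition}

The sets need not be nested. Formula \eqref{eq:cgr} covers inverses,
pseudo-inverses and any truncated or weighted versions of them. Multilinear
approximants also cover sums of any number of such formulas on the same cross.

\begin{definition}[$F(r,d,K)$]
For $K\ge r$, let $F(r,d,K)$ be the infimum of all $F$ such that every real
tensor $A$ of order $d$, with any mode sizes, has a CGR-approximant on a cross
of width $K$ with $\|A-\widetilde A\|_C\le F\eps_r(A)$.
\end{definition}

Clearly, $F(r,d,K)$ does not increase with $K$.

\section{Dominant crosses}
\label{sec:dominant}

A $K\times p$ submatrix $\widehat U$ is dominant if no exchange of one row
increases its volume $\sqrt{\det\widehat U^T\widehat U}$. We need the following
bound, applied to a submatrix of maximal volume.

\begin{lemma}[{\cite[section 4.1]{MO}, see also \cite{HM}}]
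\label{lem:dominant}
Let $U$ be an $N\times p$ matrix of rank $p$, and let $p\le K\le N$. If
$\widehat U$ is a dominant $K\times p$ submatrix of rank $p$, then every row
$u$ outside $\widehat U$ satisfies
$\|u\widehat U^\dagger\|_2^2\le p/(K+1-p)$.
\end{lemma}

For the rows of $\widehat U$ itself, $\|u\widehat U^\dagger\|_2\le1$.

We now fix the notation for both upper bounds. Let $r\le K\le2r-1$ and
\begin{equation*}
\beta=\sqrt{\frac r{K+1-r}}\ge1,\qquad \Lambda=\beta\sqrt K\le r .
\end{equation*}
For $K=2r-1$ we have $\Lambda^2=2r-1$. Let $\|A-Z\|_C=\eps=\eps_r(A)$. We
assume $Z\ne0$, since otherwise zero kernels give the error $\eps$. Take a
representation \eqref{eq:tt} with minimal $r_k$. The products
$Z_1(i_1)\cdots Z_k(i_k)$ and $Z_{k+1}(i_{k+1})\cdots Z_d(i_d)$ are called the
\emph{left} and \emph{right vectors} of the \emph{bond} $k$, $0\le k\le d$; an
empty product equals $1$. Each of the two families spans $\mathbb R^{r_k}$.

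For $1\le k<d$, select $K$ left vectors of maximal volume and $K$ right vectors
of maximal volume, or the whole family if it is smaller. This defines $I_k$ and
$J_k$. Let $U_k$ have the selected left vectors as rows, let $V_k$ have the
selected right vectors as columns, and put $U_0=V_d=1$. Then
$U_k^\dagger U_k=V_kV_k^\dagger=I$, and all left vectors $u$ and right vectors
$v$ satisfy
\begin{equation}
\label{eq:coef}
\|uU_k^\dagger\|_2,\ \|V_k^\dagger v\|_2\le\beta,\qquad
\|uU_k^\dagger\|_1,\ \|V_k^\dagger v\|_1\le\Lambda .
\end{equation}
The slices are
\begin{equation}
\label{eq:slices}
A_k(i_k)=U_{k-1}Z_k(i_k)V_k+E_k(i_k),\qquad \|E_k(i_k)\|_C\le\eps .
\end{equation}
If $\eps=0$, the kernels $V_k^\dagger U_k^\dagger$ reproduce $A$, so we also
assume $\eps>0$.

\section{Main result}

This section contains two upper bounds (sections
\ref{sec:small}--\ref{sec:upper}) and one lower bound (section
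\ref{sec:lower}). Together they give \eqref{eq:main} (section
\ref{sec:factor}).

\subsection{Upper bound for a small order}
\label{sec:small}

The first estimate is needed only when $d$ is smaller than $r$. It combines
\eqref{eq:coef} with the dimension-tree argument of Savostyanov \cite{S} and
the truncated pseudo-inverses of \cite{GTZ,Os}.

\begin{theorem}
\label{thm:small}
If $r\le K\le2r-1$, then $F(r,d,K)\le1+(4\Lambda)^q$.
\end{theorem}

\begin{proof}
We show by induction on $h$ that, if $0<b-a\le2^h$, the kernels between the
bonds $a$ and $b$ can be chosen so that, for all indices,
\begin{equation*}
\|A_{a+1}(i_{a+1})G_{a+1}\cdots A_b(i_b)-Z(I_a,i_{a+1},\dots,i_b,J_b)\|_C
\le(4\Lambda)^h\eps .
\end{equation*}
This is clear for $b=a+1$. Otherwise take a middle bond $k$ and put
$\widehat Z=U_kV_k$ and $\delta=(4\Lambda)^{h-1}\eps$. By \eqref{eq:coef}, the
exact matrices for the two halves and for the whole interval are
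$C'\widehat Z$, $\widehat ZC''$ and $C'\widehat ZC''$, where the rows of $C'$
and the columns of $C''$ have length at most $\beta$. The errors $E'$ and $E''$
of the halves have entries at most $\delta$ in modulus.

Let $G_k$ be the pseudo-inverse of $\widehat Z$ after the singular values below
$\tau=\sqrt K\delta/\beta$ are replaced by zero. The new error is
\begin{equation*}
C'(\widehat ZG_k\widehat Z-\widehat Z)C''+E'G_k\widehat ZC''
+C'\widehat ZG_kE''+E'G_kE'' .
\end{equation*}
Since $G_k\widehat Z$ and $\widehat ZG_k$ are orthoprojectors, its entries are
bounded by $\beta^2\tau+2\beta\sqrt K\delta+K\delta^2/\tau=4\Lambda\delta$.
Finally, take $a=0$, $b=d$ and add $\|A-Z\|_C$.
\end{proof}

\subsection{Linear splittings at many thresholds}
\label{sec:split}

A kernel has to keep the directions that lie above a threshold and discard
those below it. In a space with arbitrary norms, doing this linearly may cost
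$\sqrt r$. We show that, after a controlled change of the norms, the squares of
these costs at different thresholds add up to $O(r)$, apart from a constant
cost for each threshold.

Let $X$ be a real space of row vectors, of dimension at most $r$, with two
norms $\|\cdot\|_U$ and $\|\cdot\|_V$. Given $0<\tau_1\le\dots\le\tau_L$, put
$t_j=4^j\tau_j$ and consider Peetre's functionals \cite{BL}
\begin{equation*}
\kappa_j(x)=\min_{x=a+b}\bigl(t_j\|a\|_U+\|b\|_V\bigr),\qquad 1\le j\le L .
\end{equation*}
They are norms, $\kappa_j(x)$ is nondecreasing in $j$, and $\kappa_j(x)/t_j$ is
nonincreasing in $j$. Define
\begin{equation}
\label{eq:norms}
\begin{aligned}
|x|_0&=\max\Bigl\{\|x\|_U,\ \max_j2^j\kappa_j(x)/t_j\Bigr\},\\
|x|_1&=\max\Bigl\{2^{-L}\|x\|_V,\ \max_j2^{-j}\kappa_j(x)\Bigr\}.
\end{aligned}
\end{equation}
As $\kappa_j(x)\le\min\{t_j\|x\|_U,\|x\|_V\}$, we have
\begin{equation}
\label{eq:equiv}
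\|x\|_U\le|x|_0\le2^L\|x\|_U,\qquad 2^{-L}\|x\|_V\le|x|_1\le\|x\|_V .
\end{equation}

Recall the $2$-summing norm of a linear map $S$ between finite-dimensional
normed spaces. Call a finite family $(z_\alpha)$ in the domain
\emph{admissible} if $\|\sum c_\alpha z_\alpha\|\le\|c\|_2$ for all $c$. Then
$\pi_2(S)^2$ is the supremum of $\sum\|S(z_\alpha)\|^2$ over admissible
families. We use two classical facts \cite[chapter 4]{DJT}:
\begin{enumerate}
\item[(a)] the identity of an $n$-dimensional normed space has $\pi_2=\sqrt n$;
\item[(b)] a map $S$ defined on a subspace extends to the whole space, with the
same target and with operator norm at most $\pi_2(S)$.
\end{enumerate}

\begin{lemma}
\label{lem:split}
There are linear maps $T_1,\dots,T_L$ on $X$ and numbers $p_j\ge0$ with
$\sum_jp_j^2\le4r$ such that, for all $x\in X$,
\begin{equation*}
\max\{\tau_j|xT_j|_0,\ |x-xT_j|_1\}\le(p_j+2)\min\{\tau_j|x|_0,\ |x|_1\}.
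\end{equation*}
\end{lemma}

\begin{proof}
Put $\mu_j(x)=\min\{\tau_j|x|_0,|x|_1\}$. It is nondecreasing in $j$, and
$2^{-j}\kappa_j(x)\le\mu_j(x)$ by \eqref{eq:norms}.

\emph{A nonlinear splitting.} Let $x=a+b$ attain $\kappa_j(x)$. Arguing as in
Holmstedt's formula \cite{BL}, we claim that
\begin{equation}
\label{eq:holm}
\tau_j|a|_0\le2\mu_j(x),\qquad |b|_1\le2\mu_j(x).
\end{equation}
In $\tau_j|a|_0$, the first term and the terms with index $l\le j$ are at most
$2^j\tau_j\|a\|_U\le2^{-j}\kappa_j(x)$. For $l>j$ we have
$\kappa_l(a)\le\kappa_l(x)+\|b\|_V\le2\kappa_l(x)$, and the number
\begin{equation*}
\tau_j2^l\kappa_l(x)/t_l=(\tau_j/\tau_l)\,2^{-l}\kappa_l(x)
\end{equation*}
is at most both $\tau_j|x|_0$ and $|x|_1$. In $|b|_1$, the first term and the
terms with $l\ge j$ are at most $2^{-j}\|b\|_V\le2^{-j}\kappa_j(x)$. For $l<j$
we have
\begin{equation*}
\kappa_l(b)\le\kappa_l(x)+t_l\|a\|_U
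\le\kappa_l(x)+(t_l/t_j)\kappa_j(x)\le2\kappa_l(x),
\end{equation*}
and $2^{-l}\kappa_l(x)\le\mu_l(x)\le\mu_j(x)$. This proves \eqref{eq:holm}.

\emph{A linear correction.} Let $p_j$ be the $2$-summing norm of the identity
from $(X,\Delta_j)$ to $(X,\nu_j)$, where
\begin{equation*}
\Delta_j(z)=t_j\|z\|_U+\|z\|_V,\qquad \nu_j(z)=2^j\max\{\tau_j|z|_0,|z|_1\}.
\end{equation*}
The map $z\mapsto(z,-z)$ embeds $(X,\Delta_j)$ isometrically into $X\oplus X$
with the norm $t_j\|a\|_U+\|b\|_V$. By (b), there is a linear map
$S:X\oplus X\to X$ with
\begin{equation*}
S(z,-z)=z,\qquad \nu_j(S(a,b))\le p_j\bigl(t_j\|a\|_U+\|b\|_V\bigr).
\end{equation*}
The vector $a-S(a,b)$ depends only on $x=a+b$, and it does so linearly. Denote
it by $xT_j$; then $x-xT_j=b+S(a,b)$. For the optimal splitting,
$2^{-j}\nu_j(S(a,b))\le p_j\mu_j(x)$. Together with \eqref{eq:holm}, this gives
the required inequality.

\emph{The sum of squares.} For every $j$, take a family $(z_{j\alpha})_\alpha$
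admissible for $\Delta_j$. Given coefficients $c=(c_{j\alpha})$, put
$z_j=\sum_\alpha c_{j\alpha}z_{j\alpha}$ and
$\gamma_j=(\sum_\alpha c_{j\alpha}^2)^{1/2}$. Then
\begin{equation*}
t_j\|z_j\|_U\le\gamma_j,\qquad \|z_j\|_V\le\gamma_j,\qquad
\kappa_l(z_j)\le\min\{1,t_l/t_j\}\gamma_j .
\end{equation*}
Since $t_{j+1}\ge4t_j$, both
\begin{equation*}
2^{-l}\kappa_l\Bigl(\sum_j2^jz_j\Bigr)\quad\text{and}\quad
\frac{2^l}{t_l}\,\kappa_l\Bigl(\sum_j2^j\tau_jz_j\Bigr)
\end{equation*}
are at most $\sum_j2^{-|j-l|}\gamma_j\le\sqrt{5/3}\,\|c\|_2$. The same bound
holds for $2^{-L}\|\sum2^jz_j\|_V$ and for $\|\sum2^j\tau_jz_j\|_U$. Hence,
after multiplication by $\sqrt{3/5}$, the whole family
$(2^jz_{j\alpha})_{j,\alpha}$ is admissible for $|\cdot|_1$, and the whole
family $(2^j\tau_jz_{j\alpha})_{j,\alpha}$ is admissible for $|\cdot|_0$. By
(a),
\begin{equation*}
\sum_{j,\alpha}\nu_j(z_{j\alpha})^2\le
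\sum_{j,\alpha}\bigl(|2^j\tau_jz_{j\alpha}|_0^2+|2^jz_{j\alpha}|_1^2\bigr)
\le\frac{10}3r .
\end{equation*}
Taking the supremum over the families gives $\sum p_j^2\le4r$.
\end{proof}

\subsection{Upper bound for an arbitrary order}
\label{sec:upper}

By Lemma \ref{lem:split}, most thresholds are cheap at any given bond. However,
the cheap ones differ from bond to bond, so the dimension tree has to be
adapted to them. The next lemma is a special case of a list-colouring theorem
of Cheilaris, Smorodinsky and Sulovsk\'y \cite{CSS}; we include their short
argument.

\begin{lemma}
\label{lem:list}
Let each bond $1,\dots,d-1$ have a list of at least $q$ labels from
$\{1,\dots,L\}$. Then each bond can be given a label from its list so that,
between any two bonds with equal labels, there is a bond with a larger label.
\end{lemma}

\begin{proof}
Process the labels in increasing order. An unlabelled bond with $n$ unprocessed
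labels in its list has weight $2^{-n}$. Initially the total weight is at most
$(d-1)2^{-q}<1$. To process $j$, go through the unlabelled bonds whose lists
contain $j$ from left to right, and put them alternately into two classes. Give
the label $j$ to the heavier class. The weight of the other class doubles, so
the total weight does not increase. An unlabelled bond with an exhausted list
would have weight $1$; therefore all bonds receive labels. Two bonds labelled
$j$ are separated by a bond of the other class, which is labelled later.
\end{proof}

\begin{theorem}[CGR-approximation error]
\label{thm:upper}
If $r\le K\le2r-1$, then for every integer $g\ge0$,
\begin{equation*}
F(r,d,K)\le1+\Lambda^2\left(48+32\sqrt{\frac r{g+1}}\right)^{q+g}.
\end{equation*}
The kernels can be taken of rank at most $r$.
\end{theorem}

\begin{proof}
Put
\begin{equation*}
L=q+g,\qquad D=3+2\sqrt{r/(g+1)},\qquad \tau_j=(4D)^{j-1}\Lambda^2\eps .
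\end{equation*}
At each bond $0\le k\le d$, let $\|\cdot\|_U$ be the norm whose unit ball is the
symmetric convex hull of all left vectors, and let $\|x\|_V=\max|xv|$ over all
right vectors $v$. Define $|\cdot|_0$ and $|\cdot|_1$ by \eqref{eq:norms}, with
the same $\tau_1,\dots,\tau_L$ at all bonds. We write $\|M\|_{0\to1}$ for the
norm of $x\mapsto xM$ from $|\cdot|_0$ to $|\cdot|_1$, and similarly for the
other pairs.

Multiplication by $Z_k(i_k)$ sends left vectors to left vectors and right
vectors to right vectors. So $x\mapsto xZ_k(i_k)$ is a contraction for
$\|\cdot\|_U$ and for $\|\cdot\|_V$. Consequently it is a contraction for every
$\kappa_j$, for $|\cdot|_0$ and for $|\cdot|_1$.

Apply Lemma \ref{lem:split} at each bond $1\le k<d$. At most $g$ labels $j$ have
$p_j^2>4r/(g+1)$, and the others form the list of this bond. Choose labels by
Lemma \ref{lem:list}. If the bond $k$ has the label $j$, its map $T^{(k)}=T_j$
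satisfies
\begin{equation}
\label{eq:T}
\begin{gathered}
\|T^{(k)}\|_{0\to0}\le D,\qquad \|T^{(k)}\|_{1\to1}\le D,\\
\|T^{(k)}\|_{1\to0}\le D/\tau_j,\qquad \|I-T^{(k)}\|_{0\to1}\le D\tau_j .
\end{gathered}
\end{equation}
Set $G_k=V_k^\dagger T^{(k)}U_k^\dagger$. Fix a multi-index and omit it from
the notation. By \eqref{eq:slices},
\begin{equation*}
\widetilde A=(Z_1+N_1)T^{(1)}(Z_2+N_2)\cdots T^{(d-1)}(Z_d+N_d),\qquad
N_k=U_{k-1}^\dagger E_kV_k^\dagger .
\end{equation*}
By \eqref{eq:coef}, $|uN_kv|\le\Lambda^2\eps$ for every left vector $u$ of the
bond $k-1$ and every right vector $v$ of the bond $k$. With \eqref{eq:equiv},
this yields $\|N_k\|_{0\to1}\le\tau_1$.

For $a<b$, put
\begin{equation*}
\mathcal E_{ab}=(Z_{a+1}+N_{a+1})T^{(a+1)}\cdots T^{(b-1)}(Z_b+N_b)
-Z_{a+1}\cdots Z_b .
\end{equation*}
We claim that $\|\mathcal E_{ab}\|_{0\to1}\le\tau_j$ if all bonds strictly
between $a$ and $b$ have labels less than $j$, where $1\le j\le L+1$. For $j=1$
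there are no such bonds, and $\mathcal E_{ab}=N_b$. Suppose that the claim holds
for $j$ and that the labels in the interval are at most $j$. At most one bond
$k$ in it has the label $j$. If there is none, we are done. Otherwise put
$M'=Z_{a+1}\cdots Z_k$, $M''=Z_{k+1}\cdots Z_b$ and $T=T^{(k)}$. Then
\begin{equation*}
\mathcal E_{ab}=-M'(I-T)M''+\mathcal E_{ak}TM''+M'T\mathcal E_{kb}
+\mathcal E_{ak}T\mathcal E_{kb}.
\end{equation*}
By \eqref{eq:T}, each term has $\|\cdot\|_{0\to1}\le D\tau_j$. Since
$4D\tau_j=\tau_{j+1}$, the claim follows.

At the bond $0$ we have $\|1\|_U=1$, and at the bond $d$ the norm $\|\cdot\|_V$
is the modulus. So \eqref{eq:equiv} gives
$|\widetilde A-Z|\le4^L\tau_{L+1}=(16D)^L\Lambda^2\eps$. It remains to add
$\|A-Z\|_C=\eps$.
\end{proof}

\subsection{Lower bound for multilinear approximants}
\label{sec:lower}

First we need a perturbation which no choice of the cross can avoid. Let the
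index of mode $k$ be a pair of a \emph{letter} from a finite set $\Sigma_k$ and
a \emph{tag} from $\{1,\dots,n\}$.

\begin{lemma}
\label{lem:noise}
Let $|\Sigma_k|\le n_0$ for all $k$, and let $\theta=1$ or $\theta=1/(4K)$. For
some $n$ there is a tensor $E$ with entries $\pm1$ and the following property.
For every cross of width $K$, every mode and every letter, the convex hull of
the $n$ slices of $E$ with this letter contains all matrices with entries in
$[-\theta,\theta]$. If $\theta=1/(4K)$, then $n$ can be bounded by a polynomial
in $n_0$, $d$ and $K$.
\end{lemma}

\begin{proof}
Take independent uniform signs. There are at most $dn_0(n_0n)^{dK}$ choices of
a mode $k$, a letter and sets $I_{k-1},J_k$. For each choice, the $n$ slices are
independent sign matrices with at most $K^2$ entries. The probability that some
sign pattern is missing is at most $2^{K^2}(1-2^{-K^2})^n$. For large $n$, the
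union bound settles the case $\theta=1$.

For the other case, let $\xi$ be the inner product of a random slice with a
fixed matrix of unit Frobenius norm. It is symmetric, $\mathbb E\xi^2=1$ and
$\mathbb E\xi^4\le3$. The Paley--Zygmund inequality gives
$\mathbb P(\xi\ge1/2)\ge3/32$. The unit sphere has a $1/(4K)$-net of at most
$(9K)^{K^2}$ points, and slices have Frobenius norm at most $K$. So, except with
probability at most $(9K)^{K^2}(29/32)^n$, every unit matrix has inner product
at least $1/4$ with one of the slices. The convex hull then contains the
Frobenius ball of radius $1/4$, and hence the required cube. Now the union
bound succeeds with a polynomial $n$.
\end{proof}

The train constructed below has many levels of geometrically decreasing size.
An approximant must keep the top level, and it must suppress the bottom level,
which is hidden by the perturbation. Neighbouring levels are tied together so
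that treating them differently creates a large entry. Repeated bisection of the
bonds makes this effect occur $q$ times in one entry.

\begin{theorem}[Error of multilinear approximants]
\label{thm:lower}
There are absolute constants $m_0$ and $C_0$ with the following property. Let
$m\ge m_0$ and $\eta=(C_0\lambda^3/m)^{q/2}$. For every $K$ there are a real
train $Z$ of order $d$ and rank at most $r$ and a tensor $A$ such that
$\|Z\|_C\le1$, $\|A-Z\|_C\le\eta$, and every multilinear approximant of $A$ on
every cross of width $K$ satisfies
\begin{equation*}
\|Z-\widetilde A\|_C\ge1/3 .
\end{equation*}
If $\eta$ is replaced by $4K\eta$, the mode sizes can be bounded by a polynomial
in $r$, $d$ and $K$.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $h=\lceil\lambda\rceil$ and $L=qh$, and let $s$ be the
largest power of $5$ not exceeding $r/(6L)$. For large $m_0$,
\begin{equation*}
2048\le m/(120\lambda)\le s\le m\le2^h,\qquad 2s(L+2)\le r .
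\end{equation*}
Put
\begin{equation*}
R=\sqrt s/4,\qquad \rho=R/\sqrt2\ge8,\qquad \eps=16\,(8eh/\rho)^q .
\end{equation*}
Then $\eps\le\eta$ for a suitable absolute $C_0$.

\emph{Vectors.} We use the standard mutually unbiased bases \cite{WF} of
$\mathbb C^s$,
\begin{equation*}
\varphi_{c,a}(t)=s^{-1/2}\exp\bigl(2\pi\mathrm i\,(ct^2+at)/s\bigr),\qquad
a,t\in\mathbb Z_s,\quad c\in\{0,1,2,3\}.
\end{equation*}
For each $c$ they form an orthonormal basis. For $c\ne c'$, the number
$2(c-c')$ is invertible modulo $s$, so the Gauss sum gives
$|\varphi_{c,a}^*\varphi_{c',a'}|=s^{-1/2}$. Also,
$\varphi_{c+2,a}=H\varphi_{c,a}$ for $c=0,1$, with one diagonal matrix $H$.

Consider the orthogonal sum of $L+2$ copies of $\mathbb C^s$, numbered
$0,\dots,L+1$, and let $\Omega=\{\pm1,\pm\mathrm i\}$. Given a \emph{level}
$\ell\in\{0,\dots,L\}$, $c\in\{0,1\}$, $a\in\mathbb Z_s$ and $\sigma\in\Omega$,
let $f$ be $\varphi_{c,a}$ placed in copy $\ell$, and let $f'$ be
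$(-1)^c\varphi_{c+2,a}$ placed in copy $\ell+1$. Define
\begin{equation*}
x_{\ell ca}=f+f',\qquad y_{\ell ca\sigma}=f+\sigma R(f-f').
\end{equation*}
Write $\ell(x)$ and $\ell(y)$ for the levels of such vectors. We have
\begin{equation}
\label{eq:pair}
x_{\ell ca}^*y_{\ell ca\sigma}=1,\qquad
|x^*y|\le2^{-|\ell(x)-\ell(y)|}\quad\text{for all }x,y .
\end{equation}
Indeed, with equal levels and equal $c$, the product is $1$ or $0$. With equal
levels and different $c$, its modulus is at most $(1+2R)/\sqrt s\le1$. With
adjacent levels, it is at most $(1+R)/\sqrt s\le1/2$. In all other cases it is
zero.

Let $P_\ell$ be $1/s$ times the orthoprojector onto copy $\ell$. The sum of
$f'f^*$ over $c$ and $a$ has the single block $H-H=0$. Therefore
\begin{equation}
\label{eq:average}
\frac1{2s}\sum_{c,a}y_{\ell ca\sigma}x_{\ell ca}^*
=P_\ell+\sigma R(P_\ell-P_{\ell+1}).
\end{equation}

\emph{The tensor.} A letter is a triple $(\omega,y,x)$ with $\omega\in\Omega$
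and vectors $y,x$ as above, of any levels. In the first mode $y$ is the scalar
$1$, and in the last mode $x$ is the scalar $1$; both have level $0$. Let $W$ be
the complex train with the cores
\begin{equation*}
W_k(\omega,y,x)=\omega\,2^{-|\ell(y)-\ell(x)|}\,yx^* ,
\end{equation*}
which do not depend on the tags, and let $Z=\re W$. The unfoldings of $Z$ have
rank at most $2s(L+2)\le r$. Each mode has at most $16r^2$ letters.

By \eqref{eq:pair} and induction, every left vector of $W$ has the form
$\alpha x^*$ with $|\alpha|\le2^{-\ell(x)}$, and every right vector has the form
$\alpha y$ with $|\alpha|\le2^{-\ell(y)}$. Hence $\|Z\|_C\le1$, and
\begin{equation}
\label{eq:small}
|uy|\le2^{-\ell(y)},\qquad |x^*v|\le2^{-\ell(x)}
\end{equation}
for all left vectors $u$ and right vectors $v$. Put $A=Z+(\eps/\theta)E$, with
$E$ from Lemma \ref{lem:noise}. The two values of $\theta$ correspond to the two
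versions of the theorem.

\emph{Bounds on the form.} Fix a cross and a form $\Phi$, and let
$\delta=\|Z-\widetilde A\|_C$. Let $U_k$ and $V_k$ consist of the left and right
vectors of $W$ indexed by $I_k$ and $J_k$. Put $B_k(y,x)=U_{k-1}yx^*V_k$. The
slices of $Z$ are $2^{-|\ell(y)-\ell(x)|}\re(\omega B_k(y,x))$, while
\eqref{eq:small} gives $\|B_k(y,x)\|_C\le2^{-\ell(y)-\ell(x)}$.

For each letter, the convex hull of the slices of $A$ contains the Chebyshev
ball of radius $\eps$ around the corresponding slice of $Z$. This has two
consequences. First, the value of $\Phi$ on slices of $Z$ is an average of
entries of $\widetilde A$ with the same letters. It is therefore within $\delta$
of the corresponding entry of $Z$. Second, the symmetric convex hull
$\mathcal H_k$ of all slices of $A$ in mode $k$ contains the slices of $Z$ and
the Chebyshev ball of radius $\eps$ around zero. So it contains all matrices
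\begin{equation*}
w(\ell(y),\ell(x))\,\re(\omega B_k(y,x)),\qquad
w(\ell,\ell')=\max\{2^{-|\ell-\ell'|},\ \eps2^{\ell+\ell'}\}.
\end{equation*}
By multilinearity, $|\Phi|\le\|\widetilde A\|_C\le1+\delta$ on
$\mathcal H_1\times\dots\times\mathcal H_d$.

Define
\begin{equation*}
\Phi'(B_1,\dots,B_d)=\frac2{4^d}\sum_{\omega\in\Omega^d}
\overline{\omega_1\cdots\omega_d}\;
\Phi\bigl(\re(\omega_1B_1),\dots,\re(\omega_dB_d)\bigr).
\end{equation*}
Since $\frac14\sum_{\omega\in\Omega}\overline\omega\re(\omega B)=B/2$, this is a
multiple of the complex-multilinear extension of $\Phi$. Hence there is a
complex-multilinear form $\Psi$ such that
\begin{equation*}
\Psi(y_1x_1^*,\dots,y_{d-1}x_{d-1}^*)
=\Phi'\bigl(B_1(1,x_1),B_2(y_1,x_2),\dots,B_d(y_{d-1},1)\bigr).
\end{equation*}
Substitute $x_k=x_{\ell_kc_ka_k}$ and $y_k=y_{\ell_kc_ka_k\sigma_k}$.

If all $\ell_k=0$, the corresponding entries of $Z$ are
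$\re(\omega_1\cdots\omega_d)$. The first consequence then gives
$|\Phi'-1|\le2\delta$. Averaging over $c_k,a_k,\sigma_k$ by \eqref{eq:average},
we get
\begin{equation}
\label{eq:top}
|\Psi(P_0,\dots,P_0)|\ge1-2\delta .
\end{equation}
For arbitrary levels, use the second consequence and average over $c_k,a_k$.
With $\ell_0=\ell_d=0$, we get
\begin{equation}
\label{eq:disc}
\Bigl|\Psi\Bigl(\bigl(P_{\ell_k}+z_k(P_{\ell_k}-P_{\ell_k+1})
\bigr)_{k=1}^{d-1}\Bigr)\Bigr|
\le\frac{2(1+\delta)}{\prod_{k=1}^dw(\ell_{k-1},\ell_k)}
\end{equation}
for $z_k\in R\Omega$. By convexity, this holds whenever all $|z_k|\le\rho$.

Suppose the sequence $\ell_0,\dots,\ell_d$ is first nondecreasing and then
nonincreasing, with maximum $\ell^*$. The product of the numbers
$2^{-|\ell_{k-1}-\ell_k|}$ equals $4^{-\ell^*}$. On either side of an inner bond
of level $\ell^*$, taking the second expression in $w$ instead of the first
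multiplies this product by $\eps4^{\ell^*}$. Doing so once or twice gives
\begin{equation}
\label{eq:weight}
\prod_{k=1}^dw(\ell_{k-1},\ell_k)\ge\max\{\eps,\ \eps^24^{\ell^*}\}.
\end{equation}

\emph{Bisection.} Regard $\Psi$ as a linear functional on the tensor product
over the bonds $1,\dots,d-1$. For an interval $Q$ of bonds, let
$P_\ell^Q=\bigotimes_{k\in Q}P_\ell$ and $D_\ell^Q=P_\ell^Q-P_{\ell+1}^Q$; in
particular, $D_\ell^\emptyset=0$. Split $Q$ into consecutive intervals $Q'$ and
$Q''$ of lengths $\lceil|Q|/2\rceil$ and $\lfloor|Q|/2\rfloor$. Then
\begin{equation}
\label{eq:bisect}
P_\ell^Q=P_{\ell+1}^Q+D_\ell^{Q'}\otimes P_\ell^{Q''}
+P_{\ell+1}^{Q'}\otimes D_\ell^{Q''}.
\end{equation}
Start from $P_0^{\{1,\dots,d-1\}}$. In every nonzero term, apply
\eqref{eq:bisect} to its only $P$-factor, until the term has $q$ $D$-factors or
the $P$-factor has level $L$.

The $D$-factors are removed from the ends of the remaining interval, at
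nondecreasing levels. So the levels along the bonds first increase and then
decrease, and \eqref{eq:weight} applies. In a final term with $j<q$ $D$-factors,
the $P$-factor has level $L$ and occupies at least
$\lfloor(d-1)/2^j\rfloor\ge1$ bonds; thus $\ell^*=L$. A final term is determined
by the levels and the sides of its successive $D$-factors. Hence at most
$2^j\binom{L+j-1}j$ final terms have $j$ of them.

We have $D_\ell^Q=p(0)-p(-1)$ for the polynomial
$p(z)=\bigotimes_{k\in Q}(P_\ell+z(P_\ell-P_{\ell+1}))$. By the Schwarz lemma, if
a scalar polynomial is bounded by $M$ on the disc $|z|\le\rho$, its values at
$0$ and $-1$ differ by at most $2M/\rho$. Apply this once for every $D$-factor,
each with its own variable. It shows that $|\Psi|$ on a term with $j$
$D$-factors is at most $(2/\rho)^j$ times the right side of \eqref{eq:disc}.
Summing over the terms,
\begin{equation*}
\frac{|\Psi(P_0,\dots,P_0)|}{2(1+\delta)}\le
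\frac1\eps\Bigl(\frac4\rho\Bigr)^q\binom{L+q-1}q
+\frac1{\eps^24^L}\sum_{j\ge0}\Bigl(\frac4\rho\Bigr)^j\binom{L+j-1}j .
\end{equation*}
As $\binom{L+q-1}q\le(2eh)^q$, the first summand is at most $1/16$. The series
equals $(1-4/\rho)^{-L}\le2^L$. So the second summand is at most
$\eps^{-2}2^{-L}\le(\rho^2/2^h)^q/256\le1/16$. Comparing with \eqref{eq:top}, we
obtain $1-2\delta\le(1+\delta)/4$, that is, $\delta\ge1/3$.
\end{proof}

\subsection{The quasi-optimality factor}
\label{sec:factor}

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that \eqref{eq:main} holds for all
$r\ge1$, $d\ge2$ and $K\ge2r-1$. For $r\le K<2r-1$ it holds with the upper bound
multiplied by $r^2$.
\end{theorem}

\begin{proof}
Take $g=\lfloor q/\lambda\rfloor$ in Theorem \ref{thm:upper}. Since
$r/(g+1)\le m\lambda$ and $m\lambda\ge2$, the base of the power is at most
$66\sqrt{m\lambda}$. Moreover,
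$(66\sqrt{m\lambda})^g\le(66m)^{q/\lambda}\le132^q$. Thus, for $r\le K\le2r-1$,
\begin{equation*}
F(r,d,K)\le1+\Lambda^2\bigl(8712\sqrt{m\lambda}\bigr)^q ,
\end{equation*}
and $\Lambda^2\le r^2$. Now let $K=2r-1$. If $r\le2^q$, then $\Lambda^2\le4^q$
is absorbed into $C$. If $r>2^q$, then $m>2^q/q\ge2^{q/3}$, so $q<3\lambda$ and
$r\le3m\lambda$. In this case Theorem \ref{thm:small} gives
$F\le1+(96m\lambda)^{q/2}$. Larger $K$ follow by monotonicity.

For the lower bound, increase $m_0$ so that $\eta\le1/12$ whenever $m\ge m_0$.
For such $m$, Theorem \ref{thm:lower} gives $\|A-\widetilde A\|_C\ge1/4$ and
$\eps_r(A)\le\eta$. Hence $F\ge1/(4\eta)\ge(m/(16C_0\lambda^3))^{q/2}$.

For $m<m_0$, it is enough to prove $F\ge1$ and to take $c\le1/m_0$. Consider the
$(K+1)\times2^{K+1}$ matrix of all sign columns as a tensor $A$ whose middle
modes have size $1$. For any cross, two different columns have the same last
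slice. So every approximant has error at least $1\ge\eps_r(A)$.
\end{proof}

Let us look at several regimes.
\begin{enumerate}
\item For fixed $d$ and any $K\ge2r-1$, the exponent of the rank is exact:
\begin{equation*}
F(r,d,K)=r^{\lceil\log_2d\rceil/2+o(1)},\qquad r\to\infty .
\end{equation*}
\item For $r=d\to\infty$ and any $K\ge r$, we have
$F=d^{(1/2+o(1))\log_2d}$. If $K$ is polynomial in $d$, the last part of Theorem
\ref{thm:lower} gives this growth already with polynomial mode sizes.
\item On a set of triples $(r,d,K)$ with $K\ge r$, the factor $F$ is bounded by
a polynomial in $d$ if and only if $r/\log d$ is bounded on that set.
\item Theorem \ref{thm:upper} with $g=4r$ gives $F(r,d,r)\le2^{O(r)}d^6$. For a
fixed rank, the exponent of $d$ is therefore at most $6$, whatever the rank is.
\end{enumerate}

\section{Related work}
\label{sec:related}

CGR-approximations of matrices with freely chosen kernels go back to
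\cite{GTZ}. Their rectangular versions were studied in \cite{MO,OZ}, and Lemma
\ref{lem:dominant} is the only property of the cross used in our upper bounds.

The cross formula for trains is due to Oseledets and Tyrtyshnikov \cite{OT}.
For maximum-volume square crosses and sufficiently small errors, Savostyanov
\cite{S} proved the factor $(2r+\kappa r+1)^q(r+1)^2$, where $\kappa$ measures
the conditioning of the intersections. Osinsky \cite{Os} removed $\kappa$ by
truncating the pseudo-inverses and obtained a factor of the form
$(Cr)^{q+O(1)}$. For a fixed rank this is polynomial in $d$, with an exponent
growing as $\log_2r$. Theorem \ref{thm:small} is a direct adaptation of that
argument. The new parts are the sharing of the rank between thresholds (Lemma
\ref{lem:split} and Theorem \ref{thm:upper}) and the lower bound for all widths
and all multilinear formulas (Theorem \ref{thm:lower}). Note that the kernels in
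\cite{S,Os} come from submatrices of $A$. Ours are built from a best
approximation $Z$ and need not be pseudo-inverses of the intersections.

Qin et al.\ \cite{Q} derived Frobenius-norm estimates with a similar power
$\lceil\log_2d\rceil$, and quasi-polynomial estimates are used for noisy tensor
cross interpolation in \cite{SSE}. Our lower bound concerns only the case where
both the perturbation and the error are measured in the Chebyshev norm. It also
says nothing about rules that are not multilinear in the slices. For example,
Golowich, Liu and Shetty \cite{GLS} use linear programming to obtain polynomial
error bounds in a related learning problem.

\section{Conclusion and future work}

Rectangular dominant submatrices of about twice the rank, combined with suitable
kernels, attain the best worst-case Chebyshev accuracy of multilinear cross
formulas, up to a factor $O(\lambda^2)$ per level of the dimension tree. This
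accuracy is governed by $r/\log d$.

Two questions remain. One is the right power of $\lambda$ in \eqref{eq:main},
together with the best exponent of $d$ for a fixed rank. The other is whether
kernels as good as those of Theorem \ref{thm:upper} can be computed efficiently
from the sampled entries. Our proof does not provide such an algorithm.

\end{document}
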